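\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}
\title{A Counting Proof for Truthful Two-Obnoxious-Facility Location with Optional Preferences and a Minimum Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Counting Proof for Two-Obnoxious-Facility Location}
\institute{}
\maketitle

\begin{abstract}
Two obnoxious facilities are to be built in $[0,1]$, at least $d\in[0,1]$ apart. Agents have private locations in $[0,1]$, it is public which facilities affect whom, and an agent's utility is the sum of her distances to the facilities affecting her. Han, Liu and Fang proved that a deterministic strategyproof mechanism approximates the optimal social utility within a factor of 8. We give a simpler proof. A single majority vote between $(1,0)$ and $(0,1)$ is group strategyproof, and a one-line count shows that its ratio is at most 3 for every $d$, with no case analysis. The constant 3 can also be derived from a theorem of Kanellopoulos and Voudouris, which the same count reproves. We then apply the method to the original mechanism of Han, Liu and Fang, and show that it is group strategyproof with ratio exactly 7 for every $d$.

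\keywords{Obnoxious facility location \and Strategyproof mechanism \and Majority vote \and Optional preferences \and Minimum distance constraint.}
\end{abstract}

\section{Introduction}
A planner who must site an unwanted facility would like to keep it away from the residents, but may have to ask them where they live. A resident will give a false answer if that pushes the facility farther from her home. The planner therefore needs a \emph{strategyproof} mechanism, under which lying never helps. Such a mechanism usually cannot be optimal. Following Procaccia and Tennenholtz~\cite{PT}, it is judged by its approximation ratio, the largest factor by which the optimal social utility can exceed the one it achieves.

We consider the model of Han, Liu and Fang~\cite{HLF}, in which there are two facilities, each resident minds one or both of them, and the facilities must be kept apart. One may think of a fuel depot and a fireworks factory on the same road: some households object to the tankers, some to the test firings, and safety rules prescribe a gap between the two sites. The main theorem of~\cite{HLF} (Theorems 4 and 5 there) provides, for every prescribed gap, a deterministic strategyproof mechanism with ratio at most 8. Its analysis rests on an upper bound for the optimum and on two propositions, and it branches on the sizes of the preference classes and on the size of the gap. Our purpose is to give a simpler proof.

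\subsection{Our Results}
Throughout, locations in $[0,1]$ are private, preferences are public, utilities are sums of distances, and the objective is the total utility. The minimum distance $d\in[0,1]$ is arbitrary.

The idea is to bound what can be \emph{gained} by moving the facilities, instead of bounding the optimum. Consider an agent and a facility that affects her. If the facility stands at the endpoint farthest from her, this pair contributes at least $1/2$ and can gain nothing. Any other pair can gain at most 1. It is therefore enough to count the pairs of each kind.

In Section 3.1, this count shows that one majority vote between $(1,0)$ and $(0,1)$ (Mechanism 1) has ratio 3. The vote is group strategyproof, so we obtain the guarantee of~\cite{HLF} with 3 in place of 8. The proof has no cases and never locates an optimal solution, and all it uses about $d$ is that $d\le 1$.

In Section 3.2, we prove the theorem for the particular mechanism of~\cite{HLF} as well (Mechanism 2). That mechanism is group strategyproof, and its ratio is exactly 7. The only cases in the proof are the two in its definition.

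Table 1 compares the bounds. The lower bound in the last row is quoted from~\cite{FS} and is not used in any of our proofs.

\begin{table}
\centering
\caption{Deterministic approximation ratios for $d\in[0,1]$.}
\begin{tabular}{|l|l|l|}
\hline
 & \textbf{Han et al.~\cite{HLF}} & \textbf{Here} \\
\hline
Best mechanism given & at most 8 & exactly 3 (Theorem 2) \\
The mechanism of~\cite{HLF} & at most 8 & exactly 7 (Theorem 4) \\
Any strategyproof mechanism & at least 2 & at least 3 (\cite{FS}, Remark 1) \\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}
Cheng et al.~\cite{CYZ} introduced the game with one obnoxious facility, and proved that a majority vote between the endpoints of an interval has ratio 3. Feigenbaum and Sethuraman~\cite{FS} showed that no deterministic strategyproof mechanism does better. They also extended the upper bound to a model in which some agents like the facility, by moving the agents to worst-case positions and distinguishing where the competing location lies. Our count charges the losers of a vote to its winners. This is in the spirit of the bound of 3 on the metric distortion of majority rule with two candidates, due to Anshelevich et al.~\cite{ABEPS}.

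\textbf{Optional Preferences.}
Serafino and Ventre~\cite{SV} studied agents who care about only some of the facilities, when these are desirable. For obnoxious facilities, Li et al.~\cite{LPS} considered known locations and private preferences. Kanellopoulos and Voudouris~\cite{KV} considered private locations and known preferences, with two facilities restricted to a multiset of candidate locations, and obtained a tight deterministic ratio of 3. Their mechanism uses the leftmost and rightmost candidates. It finds a majority for each facility and gives priority to the facility whose majority is stronger.

\textbf{Distance Constraints.}
Xu et al.~\cite{XLLD} studied a minimum distance between two facilities, desirable or obnoxious, without optional preferences. Han et al.~\cite{HLF} combined this constraint with optional preferences over obnoxious facilities. Besides the bound of 8, they gave a deterministic bound of 4 for $d=0$, a randomized bound of 2, and lower bounds. We do not revisit randomized mechanisms.

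The works closest to ours are~\cite{HLF} and~\cite{KV}, and we relate to them as follows. (1) With candidates $\{0,0,1,1\}$, the mechanism of~\cite{KV} respects every minimum distance, and by convexity its benchmark is the unconstrained optimum. So the constant 3 already follows from~\cite{KV}. Moreover, if the strength of a majority is measured by its margin, their rule agrees with Mechanism 1 up to ties. We claim neither the rule nor the constant as new. Our contribution is the short proof, obtained by writing the rule as a single vote and counting pairs. (2) In Section 3.2, the lower estimates of the mechanism's social utility are essentially those of~\cite{HLF}. Comparing them with the possible gain, and not with the optimum, is what yields the exact ratio.

\section{Preliminaries}
An instance consists of a nonempty finite set $N$ of agents, a private location $x_i\in[0,1]$ for each $i\in N$, and public sets $N_1,N_2$ with $N_1\cup N_2=N$. The set $N_j$ contains the agents affected by facility $F_j$. A \emph{profile} $\mathbf y=(y_1,y_2)\in[0,1]^2$ places $F_j$ at $y_j$, and it is \emph{feasible} if $|y_1-y_2|\ge d$. By a \emph{pair} we always mean a pair $(i,j)$ with $i\in N_j$. The utility of agent $i$ and the social utility are
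\[
u_i(\mathbf y)=\sum_{j:\,i\in N_j}|x_i-y_j|,
\qquad
SU(\mathbf y)=\sum_{i\in N}u_i(\mathbf y)=\sum_{\text{pairs }(i,j)}|x_i-y_j|.
\]
We write $OPT$ for the largest social utility of a feasible profile.

A deterministic mechanism selects a feasible profile from the reported locations and the public data. It is \emph{group strategyproof} if, whatever the others report, no nonempty set of agents has a joint misreport that makes all its members strictly better off. Restricting to single agents gives \emph{strategyproofness}. The \emph{approximation ratio} is the least $\rho$ such that the output $\mathbf y$ has $OPT\le\rho\cdot SU(\mathbf y)$ on every instance.

The \emph{far endpoint} of agent $i$ is $e_i=1$ if $x_i\le 1/2$, and $e_i=0$ otherwise. A profile $\mathbf y$ \emph{satisfies} the pair $(i,j)$ if $y_j=e_i$.

Both mechanisms below are \emph{majority votes}. This means that the public data determine two feasible profiles and a set of voters, each voter's report determines her vote, and the profile with more votes wins, with ties resolved in a fixed way. The following fact is folklore.

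\begin{lemma}\label{lem:vote}
A majority vote is group strategyproof if every truthful voter votes for a profile that she weakly prefers to the other one.
\end{lemma}
\begin{proof}
Voters who strictly prefer the losing profile already vote for it. A set of agents who all strictly prefer it therefore cannot add to its votes, and it still loses.
\qed
\end{proof}

\section{General setting}
Fix any $d\in[0,1]$. The special setting $d=0$ needs no separate treatment.

\subsection{A deterministic mechanism with ratio 3}
The profiles $(1,0)$ and $(0,1)$ are always feasible, and we let the agents choose between them.\\

\noindent\textbf{Mechanism 1}.\quad Each agent affected by exactly one facility votes for whichever of $(1,0)$ and $(0,1)$ puts that facility at her far endpoint. Output the profile with more votes, and $(1,0)$ in a tie.

\begin{theorem}\label{thm:sp1}
Mechanism 1 is group strategyproof.
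\end{theorem}
\begin{proof}
A truthful voter votes for a profile that maximizes her utility, so Lemma~\ref{lem:vote} applies.
\qed
\end{proof}

\begin{lemma}\label{lem:count}
If a profile $\mathbf y$ satisfies at least a $1/k$ fraction of all pairs, where $k\ge1$, then $OPT\le(2k-1)\,SU(\mathbf y)$.
\end{lemma}
\begin{proof}
Let $s$ pairs be satisfied and $t$ unsatisfied. Move the facilities from $\mathbf y$ to an optimal profile. The distance of a satisfied pair is at least $1/2$ before the move and cannot grow. The distance of any other pair grows by at most 1. Hence
\[
OPT-SU(\mathbf y)\;\le\;t\;\le\;(k-1)s\;\le\;2(k-1)\,SU(\mathbf y).
\]
\qed
\end{proof}

\begin{theorem}\label{thm:ratio1}
For every $d\in[0,1]$, Mechanism 1 has approximation ratio exactly 3.
\end{theorem}
\begin{proof}
The output satisfies the single pair of at least half of the voters. Since it occupies both endpoints, it also satisfies one of the two pairs of every other agent. So Lemma~\ref{lem:count} applies with $k=2$, and the ratio is at most 3.

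For equality, take two agents at $1/2$ and $1$, affected only by $F_1$. The output $(1,0)$ has social utility $1/2$, while $(0,1)$ has $3/2$.
\qed
\end{proof}

This completes the proof that a deterministic strategyproof mechanism with ratio at most 8, and indeed 3, exists for every $d$. The next two remarks are not needed for it.

\begin{remark}
The constant 3 is optimal for every $d$. Feigenbaum and Sethuraman~\cite[Theorem 5]{FS} proved that every deterministic strategyproof mechanism for one obnoxious facility on a closed interval has ratio at least 3 for the sum of distances. When $N_2=\emptyset$, the coordinate $y_1$ of any deterministic strategyproof mechanism for our problem is such a mechanism. The two optima agree, because a sum of distances is convex and so is maximized at an endpoint, and $F_2$ can take the other endpoint.
\end{remark}

\begin{remark}
The same argument proves the upper bound of 3 in~\cite{KV}, where agents lie anywhere on the real line and facilities must use candidate locations. Unless all candidates coincide, rescale so that the extreme ones are 0 and 1. It is still true that $e_i$ is a farthest candidate from agent $i$, that $|x_i-e_i|\ge1/2$, and that a facility moves by at most 1. We used nothing else about the locations.
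\end{remark}

\subsection{The deterministic mechanism of Han, Liu and Fang}
We now turn to Mechanism 3 of~\cite{HLF}, restated as a majority vote. Using only the public data, number the facilities so that $|N_1\setminus N_2|\ge|N_2\setminus N_1|$. Put $a=|N_1\setminus N_2|$ and $b=|N_1\cap N_2|$.\\

\noindent\textbf{Mechanism 2}.\quad The voters and the two profiles are chosen as follows.
\begin{itemize}
\item \textbf{Case 1} ($b\ge a$). The agents in $N_1\cap N_2$ vote between $(1,1-d)$ and $(0,d)$.
\item \textbf{Case 2} ($a>b$). The agents in $N_1\setminus N_2$ vote between $(1,0)$ and $(0,1)$.
\end{itemize}
Voter $i$ votes for the profile with $y_1=e_i$. Output the profile with more votes, and the one with $y_1=1$ in a tie.

\begin{theorem}\label{thm:sp2}
Mechanism 2 is group strategyproof.
\end{theorem}
\begin{proof}
We check the hypothesis of Lemma~\ref{lem:vote}. In Case 2, a truthful voter votes for a profile that maximizes her utility. In Case 1, her utility is
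\[
|x_i-y_1|+|x_i-y_2|=\max\{d,\;2|x_i-\mu|\},\qquad \mu=(y_1+y_2)/2.
\]
The two midpoints $1-d/2\ge d/2$ are symmetric about $1/2$, so she votes for a profile whose midpoint is at least as far from her as the other one.
\qed
\end{proof}

\begin{theorem}\label{thm:ratio2}
For every $d\in[0,1]$, Mechanism 2 has approximation ratio exactly 7.
\end{theorem}
\begin{proof}
Let $\mathbf y$ be the output. The \emph{gain} of an agent is her utility in a fixed optimal profile minus her utility in $\mathbf y$.

Case 1. By the triangle inequality, every voter has utility at least $d$, and hence gain at most $2-d$. At least half of the voters have $y_1=e_i$. Such a voter is at distance $r\ge1/2$ from $F_1$ and at least $r-d$ from $F_2$, and no profile gives her more than $2r$. She therefore enjoys the stronger bounds of utility at least $\max\{d,1-d\}$ and gain at most $d$. Thus the $b$ voters have average utility at least $(d+\max\{d,1-d\})/2\ge1/2$, and average gain at most $((2-d)+d)/2=1$. There are at most $2a\le2b$ other agents, and each gains at most 1. Hence
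\[
OPT-SU(\mathbf y)\;\le\;3b\;\le\;6\,SU(\mathbf y).
\]

Case 2. There are at most $2a+2b$ pairs. The output satisfies the pairs of at least $a/2$ voters, and one pair of each of the $b$ agents in $N_1\cap N_2$. So Lemma~\ref{lem:count} applies with $k=4$, and $OPT\le7\,SU(\mathbf y)$.

For equality, take two agents at $1/2$ and $1$ affected only by $F_1$, and two agents at $0$ affected only by $F_2$. The output $(1,0)$ has social utility $1/2$, while $(0,1)$ has $7/2$.
\qed
\end{proof}

Theorems~\ref{thm:sp2} and~\ref{thm:ratio2} imply Theorems 4 and 5 of~\cite{HLF} as stated there.

\section{Conclusions and Future Work}
For two obnoxious facilities on $[0,1]$ with public optional preferences and sum-of-distances utilities, the deterministic guarantee for the social utility comes down to one fact: one of $(1,0)$ and $(0,1)$ satisfies at least half of the pairs, and a majority vote finds it truthfully. This gives ratio 3 for every minimum distance. Bounding gains in the same way shows that the mechanism of Han, Liu and Fang has ratio exactly 7.

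It would be interesting to know whether a lottery weighted by the numbers of satisfied pairs can improve on the randomized ratio of 2 in~\cite{HLF,KV}. Another direction is the case of three or more facilities with a positive minimum distance between any two, where the endpoints no longer suffice.

\begin{thebibliography}{9}

\bibitem{ABEPS}
Anshelevich, E., Bhardwaj, O., Elkind, E., Postl, J., Skowron, P.: Approximating optimal social choice under metric preferences. Artificial Intelligence \textbf{264}, 27--51 (2018)

\bibitem{CYZ}
Cheng, Y., Yu, W., Zhang, G.: Strategy-proof approximation mechanisms for an obnoxious facility game on networks. Theoretical Computer Science \textbf{497}, 154--163 (2013)

\bibitem{FS}
Feigenbaum, I., Sethuraman, J.: Strategyproof mechanisms for one-dimensional hybrid and obnoxious facility location models. arXiv:1412.3414 (2014)

\bibitem{HLF}
Han, X., Liu, W., Fang, Q.: Truthful two-obnoxious-facility location games with optional preferences and minimum distance constraint. arXiv:2508.08036 (2025)

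\bibitem{KV}
Kanellopoulos, P., Voudouris, A.A.: Constrained truthful obnoxious two-facility location with optional preferences. Algorithmica \textbf{88}(3), 42 (2026). Also arXiv:2410.16131

\bibitem{LPS}
Li, F., Plaxton, C.G., Sinha, V.B.: The obnoxious facility location game with dichotomous preferences. Theoretical Computer Science \textbf{961}, 113930 (2023)

\bibitem{PT}
Procaccia, A.D., Tennenholtz, M.: Approximate mechanism design without money. ACM Transactions on Economics and Computation \textbf{1}(4), 1--26 (2013)

\bibitem{SV}
Serafino, P., Ventre, C.: Heterogeneous facility location without money. Theoretical Computer Science \textbf{636}, 27--46 (2016)

\bibitem{XLLD}
Xu, X., Li, B., Li, M., Duan, L.: Two-facility location games with minimum distance requirement. Journal of Artificial Intelligence Research \textbf{70}, 719--756 (2021)

\end{thebibliography}
\end{document}
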